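\documentclass{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sign}

\title[Non-convex costs can force a second Brownian motion]{Approximating a stochastic drift under multiplicative noise: non-convex costs can force a second Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

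\begin{document}

\begin{abstract}
We study the best replacement of the stochastic drift of a linear SDE with multiplicative noise by a deterministic function. The running cost is a non-decreasing $C^3$ function of the distance between the two solutions, with a non-degenerate minimum and bounded second and third derivatives. The probability space carries an auxiliary uniform variable. For every non-convex cost of this kind we construct a three-valued drift such that along no minimizing sequence do the approximating processes converge in distribution at almost every time. After centring, they have subsequential limits driven in part by a second Brownian motion, independent of all the data. It follows that, in this class, convexity is necessary and sufficient for every drift to admit a convergent sequence of asymptotically optimal approximations. With additive noise convexity is not needed. For costs of sublinear growth, the drift can be chosen so that, on a time interval, the asymptotic correlation of the approximations with any fixed random variable is as small as we wish.
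\end{abstract}

\maketitle

\section{Introduction}

Convexity usually enters the existence theory of optimal control through the control variable. If it fails, minimizing sequences may oscillate and relaxed controls are needed \cite{young}. Convexity in the state variable is normally irrelevant, because the states remain in a compact set. For stochastic differential equations (SDEs) with a controlled diffusion coefficient, oscillations have a further effect: the relaxed state is driven by a martingale measure, and so by more noise than the original equation contains \cite{EKNJ,EKM}. We refer to \cite{BMM} for an example with Rademacher functions and to \cite{kotlov} for a recent treatment. Here we show that optimality can force such an additional noise in a scalar linear equation whose control is deterministic, unconstrained, absent from the cost and present only in the drift.

The equation is
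\begin{equation}\label{eq:SDE}
dX(t)=[a(t)X(t)+z(t)]dt+X(t)dW(t),\quad t\in[0,T],\qquad X(0)=0,
\end{equation}
where $z$ is a stochastic process. Let $X_u$ be the solution obtained when a deterministic $u\in L^1(0,T)$ takes the place of $z$. Ascione and D'Onofrio \cite{AD} proposed to choose $u$ by minimizing
\begin{equation}\label{eq:J}
J[u]=\E\left[\int_0^TF(X(t)-X_u(t))dt\right].
\end{equation}
They derive the Euler--Lagrange equation for general costs. For convex $F$ they construct minimizing families by penalization. If $F$ is strictly convex and $J$ has a minimizer in $L^q(0,T)$ with $q>2\sqrt2$, they prove that a sequence of penalized approximations converges in distribution \cite[Theorem 5.15]{AD}. The additive noise problem was treated earlier in \cite{ADKP}, also under a convexity assumption, and deterministic controls of stochastic reaction-diffusion equations are studied in \cite{SW}.

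Since $J$ does not penalize $u$, one expects that optimal drifts may have to be understood as distributions, as in singular linear-quadratic control \cite{GS}. This would do little harm, for the object of interest is the process $X_u$. The relevant question is then for which costs the \emph{processes} $X_{u_n}$ converge along some minimizing sequence. We answer it for even $C^3$ costs that are non-decreasing in $|\xi|$, satisfy $F(0)=0<F''(0)$ and have bounded second and third derivatives. This class includes the Cauchy and Welsch losses of robust statistics. We assume that $\cF_0$ carries a uniform random variable.

If $F$ is convex, a standard argument gives a minimizing sequence such that $X_{u_n}$ converges almost everywhere. With additive noise this is true for every $F$ in the class. Our main result is that, for Equation \eqref{eq:SDE}, it fails for \emph{every} non-convex $F$ in the class, whatever the bounded coefficient $a$ and the horizon $T$. The counterexample is a drift that vanishes up to a fixed time and then takes one of three values $0,\pm\theta$. For this drift, no minimizing sequence makes $X_{u_n}(t)$ converge in distribution for almost every $t$. Moreover, every minimizing sequence has a subsequence along which $X_{u_n}-\E[X_{u_n}]$ converges, on an initial interval, to a process driven by $W$ and by a new Brownian motion, independent of the whole probability space. If $F$ grows sublinearly, the new noise can be made to dominate the old one.

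Several ingredients are classical. Using $\E[X_u]$ as the control is a form of Goh's transformation \cite{goh}, and it moves the control into the diffusion coefficient. The resulting Hamiltonian has the second order term of Peng \cite{peng}. The model for the oscillations is Bolza's example, a double well plus a positive compact quadratic form \cite{young}. The difficulty is that $F$ and the equation are prescribed, so that this structure can be produced only approximately, while an arbitrarily small error may restore existence. We let the drift depend on an element of the second Wiener chaos whose kernel is an operator of order $-1$. This kernel is square integrable, yet its range is large enough to contain all the errors. An $L^1$ estimate in the manner of Brezis and Strauss \cite{BS} then shows that the oscillations persist.

In Section \ref{sec:setting} we set up the problem and treat convex costs. The drift is constructed in Section \ref{sec:drift}. Section \ref{sec:nec} contains necessary conditions for near optimality. The main results are Theorem \ref{thm:main}, Corollary \ref{cor:char} and Theorem \ref{thm:corr} in Section \ref{sec:min}. Section \ref{sec:ex} gives examples, and two auxiliary results are proved in the appendices.

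\section{The linear equation and the approximation problem}\label{sec:setting}

\subsection{The linear equation}
Let $(\Omega,\cF,\bP,\cF_t)$ carry an $\cF_t$-Brownian motion $W$ and an $\cF_0$-measurable random variable that is uniform on $[0,1]$. Fix $T>0$ and $a\in L^\infty(0,T)$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $c,C$ for positive constants that may change from line to line. Let $\cL^2$ be the space of progressively measurable $z$ with $\E\int_0^Tz^2dt<\infty$. By \cite[Proposition 2.1]{AD}, for $z\in\cL^2$ or $z\in L^1(0,T)$ the solution of \eqref{eq:SDE} is the square integrable process
\[
\cS z(t)=\int_0^t\Phi(s,t)z(s)ds,\qquad \Phi(s,t)=\exp\left(\int_s^ta(r)dr+W(t)-W(s)-\frac{t-s}2\right).
\]
The supremum of $\Phi$ over $[0,T]^2$ has moments of all orders.

For $m\in L^2(0,T)$ define $N_m$ and $Y_m$ by
\begin{equation}\label{eq:N}
dN_m=aN_m\,dt+(m+N_m)dW,\quad N_m(0)=0,\qquad Y_m=m+N_m.
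\end{equation}
It\^o's formula gives
\begin{equation}\label{eq:Nexpl}
N_m(t)=\Phi(0,t)\int_0^t\frac{m(s)}{\Phi(0,s)}(dW(s)-ds).
\end{equation}
If $u\in L^1(0,T)$ and $m_u$ solves $m_u'=am_u+u$ with $m_u(0)=0$, then $\cS u=Y_{m_u}$ and $\E[\cS u]=m_u$. The functions $m_u$ are dense in $L^2(0,T)$. Set
\[
\rho_m(t)^2=m(t)^2+\int_0^tm(s)^2ds,\qquad C_0=e^{(2\|a\|_{L^\infty}+1)T}.
\]

\begin{lem}\label{lem:mom}
Let $m\in L^2(0,T)$, $t\in[0,T]$ and $q\ge2$. Then $\E[N_m(t)]=0$ and
\begin{equation}\label{eq:var}
\E[N_m(t)^2]=\int_0^te^{\int_s^t(2a+1)dr}m(s)^2ds,
\end{equation}
where the exponential lies between $C_0^{-1}$ and $C_0$. Moreover, with constants depending only on $a$, $T$ and $q$,
\[
\Big\|\sup_{s\le t}|N_m(s)|\Big\|_q\le C\|m\|_{L^2(0,t)},\qquad \|Y_m(t)\|_q\le C\rho_m(t),\qquad \bP\big(|Y_m(t)|\ge c\rho_m(t)\big)\ge c.
\]
\end{lem}
\begin{proof}
The upper bounds follow from \eqref{eq:N} by the Burkholder--Davis--Gundy and Gronwall inequalities. Taking expectations gives $\E[N_m]=0$ and $\frac{d}{dt}\E[N_m^2]=(2a+1)\E[N_m^2]+m^2$, hence \eqref{eq:var}. Thus $c\rho_m(t)\le\|Y_m(t)\|_2\le\|Y_m(t)\|_4\le C\rho_m(t)$, and the last claim follows from the Paley--Zygmund inequality.
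\end{proof}

The next result describes the effect of oscillations of the mean. Limit theorems of this kind are well known (see \cite{rootzen}), and a proof is given in Appendix \ref{app:limit}.

\begin{prop}\label{prop:limit}
Let $t_*\le T$. Suppose that $m_n\rightharpoonup\overline m$ in $L^2(0,t_*)$ and that the measures $(m_n-\overline m)^2dt$ converge weakly to $\mu$ on $[0,t_*]$. On an extension of $\Omega$, let $B$ be a Brownian motion independent of $\cF$. Set $M(t)=B(\mu([0,t]))$, $M(0-)=0$ and
\begin{equation}\label{eq:limit}
N_\infty(t)=N_{\overline m}(t)+\int_{[0,t]}\Phi(s,t)dM(s),
\end{equation}
where the integral is a Wiener integral given $\cF$. If $s_1,\dots,s_d\in(0,t_*]$ are not atoms of $\mu$, then $(N_{m_n}(s_i))_{i\le d}$ converges stably to $(N_\infty(s_i))_{i\le d}$, that is, in distribution jointly with every random vector on $\Omega$.
\end{prop}

\subsection{The approximation problem}
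Throughout the paper the cost satisfies the following hypotheses.
\begin{itemize}
\item[(\emph{F1})] $F\in C^3(\R)$, and $F''$ and $F'''$ are bounded.
\item[(\emph{F2})] $F$ is even and non-decreasing on $[0,\infty)$, and $F(0)=0<F''(0)$.
\end{itemize}
For bounded $z$ they imply hypotheses (\emph{H1})--(\emph{H4}) of \cite{AD}. They also give
\begin{equation}\label{eq:F}
c\min\{y^2,1\}\le F(y)\le Cy^2,\qquad F'(y)^2\le CF(y),\qquad F(x+y)\le2F(x)+Cy^2.
\end{equation}
Indeed, the second inequality follows from $F\big(y-F'(y)/\|F''\|_{L^\infty}\big)\ge0$ by Taylor's formula, and it implies the third.

Given $z\in\cL^2$, set
\[
\cJ[m]=\E\int_0^TF(\cS z-Y_m)dt,\qquad \cE[m]=\E\int_0^TF(Y_m)dt.
\]
The functional $\cJ$ is continuous on $L^2(0,T)$ and $J[u]=\cJ[m_u]$. Hence $\inf J=\inf\cJ$, and $(u_n)$ is a minimizing sequence for $J$ exactly when $(m_{u_n})$ is one for $\cJ$. One can regard $\cJ$ as the extension of $J$ to the distributional drifts $m'-am$, which include the finite measures. By Lemma \ref{lem:mom} and \eqref{eq:F},
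\begin{equation}\label{eq:coerc}
\min\{\rho_m(t)^2,1\}\le C\E[F(Y_m(t))],\qquad (T-t)\min\left\{\int_0^tm^2ds,1\right\}\le C\cE[m].
\end{equation}

Let us first dispose of convex costs.

\begin{prop}\label{prop:convex}
Let $F$ be convex and $z\in\cL^2$. There is a minimizing sequence $(u_n)$ for $J$ such that $\cS u_n$ converges almost everywhere on $\Omega\times[0,T]$. If $F$ is strictly convex, then $\cS u_n$ converges in measure for every minimizing sequence.
\end{prop}
\begin{proof}
We have $F(y)\ge c|y|-C$. So, along any minimizing sequence, $\xi_n=\cS z-\cS u_n$ is bounded in $L^1(\Omega\times[0,T])$. By Koml\'os' theorem \cite{komlos}, the Ces\`aro means of a subsequence converge almost everywhere to an integrable limit. The corresponding means of the $u_n$ are minimizing, since $J$ is convex.

Next, the non-negative function $F(\xi_n)+F(\xi_l)-2F(\frac{\xi_n+\xi_l}2)$ has integral at most $J[u_n]+J[u_l]-2\inf J$. If $F$ is strictly convex, then for each $L$ it is bounded away from zero on $\{|\xi_n|,|\xi_l|\le L,\ |\xi_n-\xi_l|\ge1/L\}$. Together with the $L^1$ bound, this shows that $(\xi_n)$ is Cauchy in measure.
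\end{proof}

\begin{rmk}\label{rmk:add}
If $X\,dW$ is replaced by $dW$ in \eqref{eq:SDE}, the first assertion holds without convexity. In that case $X_u$ is $m_u$ plus a fixed process, and $X-X_u=\zeta-m_u$ with $\zeta$ not depending on $u$. The continuous function $y\mapsto\E[F(\zeta(t)-y)]$ tends to $\sup F$ at infinity, so it has a minimum point $m^*(t)$, which we choose measurably. By dominated convergence the functions $m^*\one_{\{|m^*|\le n\}}$ are minimizing. Approximating them in $L^2$, we obtain a minimizing sequence with $m_{u_n}\to m^*$ almost everywhere.
\end{rmk}

\section{Construction of the drift}\label{sec:drift}

In this section and the next, $F$ satisfies (\emph{F1}) and (\emph{F2}) and is not convex.

\subsection{Choice of the parameters}\label{sec:par}
Since $F$ is not quadratic, there is $x_*>0$ with $F'(x_*)\ne F''(0)x_*$. For $\tau\in(0,T)$ set
\[
t_1=T-\tau,\qquad t_2=T-\frac\tau2,\qquad \theta=\frac{x_*}\tau,\qquad U(t)=\theta\int_{t_1}^t\Phi(s,t)ds\quad(t\ge t_1),
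\]
and define
\begin{gather*}
d_0=F''(0)\,\E\int_{t_1}^T\Phi(t_1,t)^2dt,\qquad d_1=-\E\int_{t_1}^TF'(U(t))\Phi(t_1,t)dt,\\
d_2=\E\int_{t_1}^T[F''(U(t))-F''(0)]\Phi(t_1,t)^2dt.
\end{gather*}
As $\tau\to0$ we have $U(t_1+\tau s)\to x_*s$ almost surely for $s\in[0,1]$. By dominated convergence,
\[
\frac{d_0}\tau\to F''(0),\qquad \frac{d_1}\tau\to-\frac{F(x_*)}{x_*},\qquad \frac{d_2}\tau\to\frac{F'(x_*)}{x_*}-F''(0).
\]
We fix any $\tau$ so small that $d_1\ne0$, $d_2\ne0$ and $2d_0<-\inf F''$.

For $t\ge t_1$ consider the random functions $F_0(t,y)=F(y)$ and
\begin{align*}
F_1(t,y)&=\tfrac12\big[F(y-U(t))-F(y+U(t))\big],\\
F_2(t,y)&=\tfrac12\big[F(y-U(t))+F(y+U(t))\big]-F(y)-F(U(t)).
\end{align*}
All three vanish at $y=0$ and have bounded second and third derivatives in $y$.

\begin{lem}\label{lem:Fi}
There is $C_*$ such that $\E|F_2(t,Y_m(t))|\le C_*\E[F(Y_m(t))]$ for all $m\in L^2(0,T)$ and $t\ge t_1$. Moreover, for $i=0,1,2$ and $j=1,2$,
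\begin{equation}\label{eq:Fi}
|F_1(t,y)|+|\partial_y^jF_i(t,y)-\partial_y^jF_i(t,0)|\le C(1+U(t)^2)\sqrt{F(y)}.
\end{equation}
\end{lem}
\begin{proof}
Write $U=U(t)$. Since $F''$ is bounded, $|F_2|\le CU^2$. As $F_2$ is symmetric in $y$ and $U$, also $|F_2|\le Cy^2$. Hence $|F_2|\le C(1+U^2)\min\{y^2,1\}$. The Cauchy--Schwarz inequality and Lemma \ref{lem:mom} give $\E|F_2(t,Y_m(t))|\le C\min\{\rho_m(t)^2,1\}$, and the first claim follows from \eqref{eq:coerc}.

For $|y|\le1$ the left-hand side of \eqref{eq:Fi} is at most $C(1+U)|y|$, because $|\partial_yF_1|\le CU$. For $|y|\ge1$ it is at most $C(1+U^2)(1+|F'(y)|)$. In both cases \eqref{eq:F} concludes the proof.
\end{proof}

Fix $p_0\in(0,\frac12)$ with $4p_0C_*\le1$ and $2p_0|d_2|\le d_0$, and set
\[
\kappa=p_0|d_2|,\qquad \gamma_0=d_0+p_0d_2\in\left[\tfrac12d_0,2d_0\right],\qquad H_0(y)=F(y)+\frac{\gamma_0}2y^2.
\]
By the choice of $\tau$, $H_0$ is not convex. Let $H_0^{**}$ be its convex envelope and fix any $y_0$ with $H_0(y_0)>H_0^{**}(y_0)$. Let $(y_-,y_+)$ be the component of $\{H_0>H_0^{**}\}$ that contains $y_0$. The envelope is affine there, and the component is bounded because $H_0^{**}(y)\ge\gamma_0y^2/2$. Calling the slope $-\beta_0$, we have:
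\begin{equation}\label{eq:wells}
H_0(y)+\beta_0y\ \text{ attains its minimum over $\R$ at $y_-$ and $y_+$, and at no point in between.}
\end{equation}

\subsection{The drift}
One parameter $\delta>0$ remains. From now on constants may depend on everything fixed so far, but not on $\delta$ or $m$, and $\delta$ is small in terms of these constants. Set
\[
\varepsilon=\delta^2,\qquad h=\delta^4,\qquad t_0=t_1-h,\qquad I=(t_0,t_1),\qquad w(s)=\frac{W(t_0+hs)-W(t_0)}{\varepsilon}\quad(0\le s\le1).
\]
Then $w$ is a Brownian motion. Consider the orthonormal basis $e_0=1$, $e_j(s)=\sqrt2\cos(\pi js)$ of $L^2(0,1)$, and define
\[
\cK e_j=\frac{e_j}{j+1},\qquad Z_j=\int_0^1e_j\,dw,\qquad \Lambda=\sum_{j\ge0}\frac{Z_j^2-1}{j+1}.
\]
The series converges in $L^2(\Omega)$ to an element of the second Wiener chaos. So $\Lambda$ is centred and has moments of all orders. The properties of the operator $\cK$ that we need are collected in Lemma \ref{lem:K}. Let
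\[
p_2=p_0\left(1+\frac{\sgn d_2}2\sin(\delta\Lambda)\right),\qquad p_1=\varepsilon b\sin Z_0,\qquad b=\frac{\beta_0-\kappa\delta y_0}{d_1\E[\cos Z_0]}.
\]
Here $|b|\le C$, so that $|p_1|\le p_2\le2p_0<1$. With the uniform variable in $\cF_0$ we construct an $\cF_{t_1}$-measurable $\Theta$ such that
\[
\bP(\Theta=\pm1\mid W)=\frac{p_2\pm p_1}2,\qquad \bP(\Theta=0\mid W)=1-p_2.
\]
Our drift is
\begin{equation}\label{eq:drift}
z(t)=\theta\,\Theta\,\one_{(t_1,T]}(t).
\end{equation}
Thus $\cS z=0$ up to time $t_1$ and $\cS z=\Theta U$ afterwards. Conditioning on $W$ gives
\begin{equation}\label{eq:split}
\cJ[m]-\cJ[0]=\cE[m]+\E\int_{t_1}^T\big[p_1F_1(t,Y_m(t))+p_2F_2(t,Y_m(t))\big]dt.
\end{equation}

\subsection{The rescaled functional}
Write $m^+=m\one_{(t_1,T]}$ and $\Delta[m]=(\cJ[m]-\inf\cJ)/h$.

\begin{lem}\label{lem:apriori}
There is a constant $C_1$ such that every $m$ with $\Delta[m]\le1$ belongs to
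\[
\cM=\left\{m\in L^2(0,T):\ \int_0^{t_2}m^2dt+\cE[m^+]\le C_1h\right\}.
\]
\end{lem}
\begin{proof}
By \eqref{eq:split} and Lemma \ref{lem:Fi},
\[
h\ge\cJ[m]-\cJ[0]\ge\tfrac12\cE[m]-C\varepsilon\sqrt{\cE[m]}.
\]
Hence $\cE[m]\le Ch$, and \eqref{eq:coerc} gives $\int_0^{t_2}m^2dt\le Ch$. For $t>t_1$ we have
\begin{equation}\label{eq:markov}
Y_m(t)=Y_{m^+}(t)+\Phi(t_1,t)N_m(t_1).
\end{equation}
So $\cE[m^+]\le2\cE[m]+C\E[N_m(t_1)^2]\le Ch$, by \eqref{eq:F} and \eqref{eq:var}.
\end{proof}

Fix $m\in\cM$. For $s,r\in[0,1]$ put
\[
f(s)=m(t_0+hs),\quad \nu(s)=\frac{N_m(t_0+hs)}\varepsilon,\quad \widetilde a(s)=a(t_0+hs),\quad \varphi(s,r)=\Phi(t_0+hs,t_0+hr).
\]
Then
\begin{equation}\label{eq:nu}
d\nu=h\widetilde a\nu\,ds+(f+\varepsilon\nu)dw,
\end{equation}
and $\nu(0)$ is centred and independent of $w$. For every finite $q$, Lemma \ref{lem:mom} and \eqref{eq:nu} give
\begin{equation}\label{eq:numom}
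\|f\|_{L^2}+\Big\|\sup_s|\nu(s)|\Big\|_q\le C,\qquad \Big\|\nu(1)-\nu(0)-\int_0^1f\,dw\Big\|_q+\sup_{s,r}\|\varphi(s,r)-1\|_q\le C\varepsilon.
\end{equation}
Introduce the deterministic functions
\[
V_i(x)=\frac1{h_i}\,\E\int_{t_1}^TF_i\big(t,Y_{m^+}(t)+\varepsilon x\Phi(t_1,t)\big)dt,\qquad h_0=h_2=h,\quad h_1=\varepsilon,
\]
and the random function $V=V_0+b\sin(Z_0)V_1+p_2V_2$. The processes $Y_{m^+}$, $\Phi(t_1,\cdot)$ and $U$ on $[t_1,T]$ are jointly independent of $\cF_{t_1}$. Therefore \eqref{eq:split} and \eqref{eq:markov} yield
\begin{equation}\label{eq:I}
\frac{\cJ[m]-\cJ[0]}h=\frac1h\E\int_0^{t_0}F(Y_m)dt+\cI[f],\qquad \cI[f]=\E\left[\int_0^1F(f+\varepsilon\nu)ds+V(\nu(1))\right].
\end{equation}
A change of $m$ inside $I$ affects neither the first term, nor $\nu(0)$, nor $V$. Hence
\begin{equation}\label{eq:nearmin}
\cI[f+k]-\cI[f]\ge-\Delta[m]\qquad\text{for all }k\in L^2(0,1).
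\end{equation}

\begin{lem}\label{lem:V}
For $m\in\cM$ the functions $V_i$ are of class $C^3$, and
\begin{gather*}
|V_i'(0)|+\|V_i''\|_{L^\infty}\le C,\qquad |V_i''(0)-d_i|+\|V_i'''\|_{L^\infty}\le C\varepsilon\qquad(i=0,2),\\
|V_1'(0)-d_1|+\|V_1''\|_{L^\infty}+\|V_1'''\|_{L^\infty}\le C\varepsilon.
\end{gather*}
\end{lem}
\begin{proof}
Each derivative in $x$ produces a factor $\varepsilon\Phi(t_1,t)$ under the integral. This gives the uniform bounds. Suppose for a moment that $Y_{m^+}=0$. Since
\[
\partial_yF_0(t,0)=\partial_yF_2(t,0)=0,\qquad \partial_yF_1(t,0)=-F'(U(t)),\qquad \partial^2_yF_2(t,0)=F''(U(t))-F''(0),
\]
we then have $V_1'(0)=d_1$, and $V_i'(0)=0$, $V_i''(0)=d_i$ for $i=0,2$. In general, by \eqref{eq:Fi} and the Cauchy--Schwarz inequality, the $j$-th derivative of $V_i$ at $0$ differs from these values by at most $C\varepsilon^jh_i^{-1}\sqrt{\cE[m^+]}\le C\varepsilon^{j+1}h_i^{-1}$.
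\end{proof}

\begin{rmk}
The following heuristic explains the construction and is not used in the proofs. Up to terms that do not depend on $f$ and errors of order $\delta^2$, the functional $\cI[f]$ equals
\[
\int_0^1\big(H_0(f)+\beta_0f\big)ds+\frac{\kappa\delta}2\big\langle f-y_0,\cK(f-y_0)\big\rangle.
\]
The first term keeps the values of $f$ away from $y_0$, while the second asks that $f$ be weakly close to $y_0$. We have to show that the errors do not remove this conflict at a fixed $\delta>0$.
\end{rmk}

\section{Necessary conditions for near optimality}\label{sec:nec}

Let $D$ be the Malliavin derivative with respect to $w$, with $\nu(0)$ treated as a parameter. We use the chain rule, the Gaussian Poincar\'e inequality and the duality $\E[\Psi\int g\,dw]=\E\int gD_s\Psi\,ds$ for adapted $g$ (see \cite{nualart}). The variables to which we apply them belong to $\mathbb D^{1,q}$ for all finite $q$. For $s\le r$ we have
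\begin{equation}\label{eq:D}
D_s\varphi(0,r)=\varepsilon\varphi(0,r),\qquad D_s\nu(r)=\varphi(s,r)\big(f(s)+\varepsilon\nu(s)\big),
\end{equation}
and both derivatives vanish for $s>r$. Also $D_sZ_0=1$ and
\begin{equation}\label{eq:Dp}
D_sp_2=\frac{\kappa\delta}{d_2}\cos(\delta\Lambda)\sum_{j\ge0}\frac{Z_je_j(s)}{j+1},\qquad \sup_s\|D_sp_2\|_q\le C\delta,
\end{equation}
because the sum is a centred Gaussian variable of bounded variance.

For $m\in\cM$ define
\begin{align*}
P(s)&=h\int_s^1F''\big(f(r)+\varepsilon\nu(r)\big)\varphi(s,r)^2dr+V''(\nu(1))\varphi(s,1)^2,\qquad \gamma(s)=\E[P(s)],\\
\beta(s)&=\varepsilon\E[\nu(s)P(s)]+b\,\E\big[\varphi(s,1)\cos(Z_0)V_1'(\nu(1))\big]+\E\big[\varphi(s,1)V_2'(\nu(1))D_sp_2\big].
\end{align*}
The Hamiltonian of the problem is
\begin{equation}\label{eq:H}
H(s,y)=\E[F(y+\varepsilon\nu(s))]+\frac{\gamma(s)}2y^2+\beta(s)y.
\end{equation}
By Lemma \ref{lem:V} and \eqref{eq:numom}, $\gamma=d_0+d_2\E[p_2]+O(\varepsilon)$ uniformly in $s$. Since $\Lambda$ is centred, $\E[p_2]=p_0+O(\delta^3)$. Using also \eqref{eq:Dp}, we obtain
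\begin{equation}\label{eq:crude}
\|\gamma-\gamma_0\|_{L^\infty}\le C\delta^2,\qquad \|\beta\|_{L^\infty}\le C.
\end{equation}
As $yF'(y)\ge0$ and $F'$ is Lipschitz, there is $R>\max\{|y_-|,|y_+|\}$, independent of $\delta$ and $m$, such that
\begin{equation}\label{eq:R}
|\partial_yH(s,y)|\ge\frac{\gamma_0}2(|y|-R)_+\qquad\text{for all }s\text{ and }y.
\end{equation}
We fix this $R$. The next lemma is the main estimate. It says that the errors are small in $H^1(0,1)$, which is the range of $\cK$.

\begin{lem}\label{lem:fine}
Let $m\in\cM$ with $|f|\le R$. Then $\gamma$ is Lipschitz with constant $C\delta^2$, and
\[
\|\beta-\beta_0-\kappa\delta\,\cK(f-y_0)\|_{H^1(0,1)}\le C\delta^2.
\]
\end{lem}
\begin{proof}
If $d\zeta=g_1ds+g_2dw$, duality gives
\begin{equation}\label{eq:tool}
\frac d{ds}\E[\Psi\zeta(s)]=\E[\Psi g_1(s)+g_2(s)D_s\Psi].
\end{equation}
Let $\chi(s)=1/\varphi(0,s)$, so that $d\chi=h(1-\widetilde a)\chi\,ds-\varepsilon\chi\,dw$. Since $f$ is bounded, each of the processes $\zeta=\chi$, $\chi^2$, $\varepsilon\nu\chi^2$ satisfies $\|g_1(s)\|_2+\|g_2(s)\|_2\le C\varepsilon$. Set $\Xi=\cos(\delta\Lambda)V_2'(\nu(1))$. By \eqref{eq:D}, \eqref{eq:Dp} and Lemma \ref{lem:V}, each of the variables
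\[
\Psi=F''\big(f(r)+\varepsilon\nu(r)\big)\varphi(0,r)^2,\quad V''(\nu(1))\varphi(0,1)^2,\quad \cos(Z_0)V_1'(\nu(1))\varphi(0,1),\quad \Xi\,\varphi(0,1)
\]
satisfies
\begin{equation}\label{eq:Psi}
\|\Psi\|_4+\sup_s\|D_s\Psi\|_4\le C.
\end{equation}
Write $\varphi(s,r)=\chi(s)\varphi(0,r)$ and apply \eqref{eq:tool}. We find that $\gamma$ and the first two terms of $\beta$ are Lipschitz with constant $C\varepsilon$; the variable endpoint in the integral defining $P$ contributes only $O(h)$. The first term of $\beta$ is $O(\varepsilon)$. The second equals
\[
bd_1\E[\cos Z_0]+O(\varepsilon)=\beta_0-\kappa\delta y_0+O(\varepsilon).
\]
By \eqref{eq:Dp}, the third term is $\kappa\delta Q/d_2$, where
\[
Q(s)=\sum_{j\ge0}\frac{e_j(s)}{j+1}q_j(s),\qquad q_j(s)=\E[\varphi(s,1)\,\Xi\,Z_j].
\]
Since $\cK1=1$, it suffices to prove that $\|Q-d_2\cK f\|_{H^1}\le C\delta^2$. We write $q_j(s)=q_j(1)-\int_s^1q_j'(r)dr$ and treat the two parts separately.

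By Lemma \ref{lem:V}, \eqref{eq:numom} and $|\cos(\delta\Lambda)-1|\le\delta^2\Lambda^2$,
\[
\Big\|\Xi-V_2'(0)-d_2\nu(0)-d_2\int_0^1f\,dw\Big\|_2\le C\delta^2.
\]
The $Z_j$ are orthonormal, and they are orthogonal to $1$ and to $\nu(0)$. Bessel's inequality thus gives
\[
\sum_{j\ge0}\big(q_j(1)-d_2\langle f,e_j\rangle\big)^2\le C\delta^4.
\]
By Lemma \ref{lem:K}(i), the function $\sum_jq_j(1)e_j/(j+1)$ is within $C\delta^2$ of $d_2\cK f$ in $H^1$.

Next let $\Xi_1=\Xi\,\varphi(0,1)$, and apply \eqref{eq:tool} with $\Psi=\Xi_1Z_j$ and $\zeta=\chi$. We obtain $q_j'=\alpha_j+e_j\omega$, where
\[
\alpha_j(s)=\E\Big[Z_j\chi(s)\big(h(1-\widetilde a(s))\Xi_1-\varepsilon D_s\Xi_1\big)\Big],\qquad \omega(s)=-\varepsilon\E[\chi(s)\Xi_1].
\]
Bessel's inequality and \eqref{eq:Psi} give $\sum_j\alpha_j(s)^2\le C\varepsilon^2$, and \eqref{eq:tool} gives $\|\omega\|_{W^{1,\infty}}\le C\varepsilon$. By Lemma \ref{lem:K}(ii), the remaining part of $Q$ has $H^1$ norm at most $C\varepsilon=C\delta^2$.
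\end{proof}

We can now prove a minimum principle that applies to minimizing sequences.

\begin{prop}\label{prop:MP}
Let $m\in\cM$.
\begin{itemize}
\item[(i)] Let $m^R$ be obtained by truncating $m$ at the levels $\pm R$ on $I$. Then $m^R\in\cM$ and
\[
\|(|f|-R)_+\|_{L^2}^2+\Delta[m^R]\le C\Delta[m].
\]
\item[(ii)] If $|f|\le R$, then for every integer $L\ge1$
\[
\int_0^1\Big(H(s,f(s))-\min_{|y|\le R}H(s,y)\Big)ds\le L\Delta[m]+CL^{-1/2}.
\]
\end{itemize}
\end{prop}
\begin{proof}
If $f$ is replaced by $f+k$, then $\nu$ is replaced by $\nu+\nu_k$, where
\[
\nu_k(r)=\varphi(0,r)\int_0^r\frac{k(s)}{\varphi(0,s)}(dw(s)-\varepsilon\,ds),\qquad \Big\|\sup_r|\nu_k(r)|\Big\|_q\le C\|k\|_{L^2}.
\]
Duality and \eqref{eq:D} give $\E[\Psi\nu_k(r)]=\int_0^rk(s)\E[\varphi(s,r)D_s\Psi]ds$. We apply this to $\Psi=F'(f(r)+\varepsilon\nu(r))$, and to $\Psi=V'(\nu(1))$ with $r=1$. Using \eqref{eq:D} again, we find
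\begin{equation}\label{eq:first}
\E\left[\varepsilon\int_0^1F'(f+\varepsilon\nu)\nu_k\,dr+V'(\nu(1))\nu_k(1)\right]=\int_0^1k\,(\gamma f+\beta)ds.
\end{equation}

(i) Let $g(s)=\partial_yH(s,f(s))$. Since $F''$ and $V''$ are bounded, Taylor's formula and \eqref{eq:first} yield
\[
\cI[f+k]-\cI[f]\le\langle g,k\rangle+C\|k\|_{L^2}^2.
\]
The choice $k=-g/(2C)$ and \eqref{eq:nearmin} give $\|g\|^2_{L^2}\le C\Delta[m]$. By \eqref{eq:R}, $\|(|f|-R)_+\|^2_{L^2}\le C\Delta[m]$. The choice $k=-(|f|-R)_+\sgn f$ now bounds $\Delta[m^R]$. Truncation on $I$ clearly preserves $\cM$.

(ii) Let $|k|\le2R$, with $k$ supported in an interval $E=[s_0,s_1]$ of length $\ell$. We claim that
\begin{equation}\label{eq:needle}
\cI[f+k]-\cI[f]=\int_E\big(H(s,f+k)-H(s,f)\big)ds+O(\ell^{3/2}).
\end{equation}
With $y=f+\varepsilon\nu$, we have
\[
F(y+k+\varepsilon\nu_k)-F(y)=[F(y+k)-F(y)]+[F(y+\varepsilon\nu_k)-F(y)]+O(|k||\nu_k|).
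\]
The last term contributes $O(\ell^{3/2})$. Expand the second bracket, and also $V(\nu(1)+\nu_k(1))-V(\nu(1))$, to second order in $\nu_k$. The cubic remainders contribute $O(\ell^{3/2})$, and the linear terms are given by \eqref{eq:first}. Since $\nu_k=0$ before $s_0$ and $\nu_k(r)=\varphi(s_1,r)\nu_k(s_1)$ after $s_1$, the quadratic terms add up to
\[
\tfrac12\E[P(s_1)\nu_k(s_1)^2]+O(\ell^2).
\]
The variable $\nu_k(s_1)$ is measurable for the $\sigma$-algebra $\mathcal G$ generated by the increments of $w$ on $E$. By the Poincar\'e inequality and \eqref{eq:Psi},
\[
\operatorname{Var}\E[P(s_1)\mid\mathcal G]\le\int_E\|D_sP(s_1)\|_2^2\,ds\le C\ell.
\]
So the covariance of $P(s_1)$ and $\nu_k(s_1)^2$ is $O(\ell^{3/2})$. By \eqref{eq:var}, $\E[\nu_k(s_1)^2]=\int_Ek^2ds+O(\ell^2)$. As $\gamma$ is Lipschitz, the quadratic terms equal $\frac12\int_E\gamma k^2ds+O(\ell^{3/2})$. This proves \eqref{eq:needle}.

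Let $f^*(s)$ be the smallest minimum point of $H(s,\cdot)$ on $[-R,R]$. Divide $[0,1]$ into $L$ intervals $E$ of equal length, apply \eqref{eq:needle} and \eqref{eq:nearmin} to each $k=(f^*-f)\one_E$, and add the inequalities.
\end{proof}

\section{Minimizing sequences}\label{sec:min}

We first give a lower bound on the oscillations of every minimizing sequence.

\begin{prop}\label{prop:osc}
Let $F$ be non-convex and let $z$ be the drift \eqref{eq:drift}, with $\delta$ small. Let $(m_n)$ be a minimizing sequence for $\cJ$ and $f_n(s)=m_n(t_0+hs)$. Then $(|f_n|-R)_+\to0$ in $L^2(0,1)$. Along a subsequence, $f_n\rightharpoonup\overline f$ in $L^2(0,1)$ and $(f_n-\overline f)^2\rightharpoonup\sigma^2$ in $L^1(0,1)$, where $|\overline f|\le R$, $0\le\sigma\le2R$ and
\begin{equation}\label{eq:osc}
\|\overline f-y_0\|_{L^1}\le C\delta,\qquad \int_0^1\sigma^2ds\ge\frac{(y_0-y_-)(y_+-y_0)}5.
\end{equation}
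\end{prop}
\begin{proof}
The first claim follows from Lemma \ref{lem:apriori} and Proposition \ref{prop:MP}(i). By the same results we may replace $m_n$ by $m_n^R$, and so assume that $m_n\in\cM$ and $|f_n|\le R$. Let $H_n,\beta_n,\gamma_n$, $n\ge1$, be the functions associated with $m_n$. By Proposition \ref{prop:MP}(ii),
\[
\eta_n(s):=H_n(s,f_n(s))-\min_{|y|\le R}H_n(s,y)\longrightarrow0\quad\text{in }L^1(0,1).
\]
Set $l_\pm=(y_0+y_\pm)/2$. By \eqref{eq:crude} and Lemma \ref{lem:fine}, $H_n(s,y)$ is within $C\delta$ of $H_0(y)+\beta_0y$ for $|y|\le R$. Hence \eqref{eq:wells} gives
\begin{equation}\label{eq:gap}
\eta_n\ge c\quad\text{on }\{l_-<f_n<l_+\}.
\end{equation}

Let us define a switching function. For $g\in C([-R,R])$ and $x\in\R$, put
\[
\Gamma(g,x)=\min_{l_+\le y\le R}\big(g(y)+xy\big)-\min_{-R\le y\le l_-}\big(g(y)+xy\big).
\]
This function is $2$-Lipschitz in $g$ for the uniform norm. It is continuous in $x$, with difference quotients at least $l_+-l_-$. So it has a unique zero $x=\beta^*(g)$, which is a Lipschitz function of $g$. By \eqref{eq:wells}, $\beta^*(H_0)=\beta_0$. Let
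\[
g_{n,s}(y)=H_n(s,y)-\beta_n(s)y,\qquad S_n(s)=\beta_n(s)-\beta^*(g_{n,s}).
\]
The curve $s\mapsto g_{n,s}\in C([-R,R])$ stays within $C\delta^2$ of $H_0$ and is Lipschitz with constant $C\delta^2$. For the first term of \eqref{eq:H} this follows from \eqref{eq:numom} and It\^o's formula, and for the second from \eqref{eq:crude} and Lemma \ref{lem:fine}. Therefore $\|\beta^*(g_{n,\cdot})-\beta_0\|_{H^1}\le C\delta^2$. By Lemmas \ref{lem:fine} and \ref{lem:K}(i), we can write
\begin{equation}\label{eq:switch}
S_n=\kappa\delta\,\cK(f_n-y_0+\psi_n),\qquad \|\psi_n\|_{L^2}\le C\delta.
\end{equation}

Where $f_n\ge l_+$ and $S_n>0$, we have
\[
\eta_n(s)\ge\Gamma(g_{n,s},\beta_n(s))\ge(l_+-l_-)S_n(s).
\]
In the same way, $\eta_n\ge(l_+-l_-)|S_n|$ where $f_n\le l_-$ and $S_n<0$. Since $S_n$ and $f_n$ are uniformly bounded, these inequalities and \eqref{eq:gap} give $S_n\,(f_n-y_0)\le C\eta_n$ almost everywhere.

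Pass to a subsequence along which $f_n\rightharpoonup\overline f$, $(f_n-\overline f)^2\rightharpoonup\sigma^2$ and $\psi_n\rightharpoonup\psi$ in $L^2(0,1)$. As $\cK$ is compact, $S_n$ converges strongly by \eqref{eq:switch}. In the limit we obtain
\[
(\overline f-y_0)\cdot\cK(\overline f-y_0+\psi)\le0\quad\text{almost everywhere}.
\]
Lemma \ref{lem:K}(iii) gives $\|\overline f-y_0\|_{L^1}\le\|\psi\|_{L^1}\le C\delta$.

Finally, by \eqref{eq:gap} the measure of $\{l_-<f_n<l_+\}$ tends to zero. So the weak limit of $(f_n-l_-)(f_n-l_+)$ is non-negative, that is, $\sigma^2\ge(\overline f-l_-)(l_+-\overline f)$. Integrating,
\[
\int_0^1\sigma^2ds\ge\tfrac14(y_0-y_-)(y_+-y_0)-C\delta,
\]
which proves \eqref{eq:osc} for small $\delta$.
\end{proof}

We are ready for the main result.

\begin{thm}\label{thm:main}
Let $F$ satisfy (F1) and (F2) and be non-convex. For every $T>0$ and $a\in L^\infty(0,T)$ there are times $0<t_0<t_1<t_2<T$ and a drift $z=\theta\Theta\one_{(t_1,T]}$, with $\theta>0$ and $\Theta$ an $\cF_{t_1}$-measurable variable with values in $\{-1,0,1\}$, such that the following hold.
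\begin{itemize}
\item[(i)] $J$ has no minimizer in $L^1(0,T)$, and its extension $\cJ$ has none in $L^2(0,T)$.
\item[(ii)] There is no minimizing sequence $(u_n)$ for $J$ such that $\cS u_n(t)$ converges in distribution for almost every $t\in(t_0,t_1)$.
\item[(iii)] Every minimizing sequence has a subsequence along which $\cS u_n-\E[\cS u_n]$ converges on $[0,t_2]$, in the sense of Proposition \ref{prop:limit}, to a process \eqref{eq:limit} with $\mu\ne0$. More precisely, on $(t_0,t_1)$ the measure $\mu$ has a bounded density and positive mass.
\end{itemize}
\end{thm}
\begin{proof}
Take the drift \eqref{eq:drift}. A minimizer of $\cJ$ would give a constant minimizing sequence. For this sequence $\sigma=0$, contrary to \eqref{eq:osc}. This proves (i).

Let $(u_n)$ be minimizing and $m_n=m_{u_n}$. If $\cS u_n(t)=Y_{m_n}(t)$ converges in distribution, then it is tight, and the last estimate of Lemma \ref{lem:mom} shows that $\rho_{m_n}(t)$ is bounded. Then $Y_{m_n}(t)$ is bounded in $L^2(\Omega)$, so its mean $m_n(t)$ converges. Suppose that this happens for almost every $t\in I$. Since $(|f_n|-R)_+\to0$ in $L^2(0,1)$, the sequence $(f_n)$ then converges strongly in $L^2(0,1)$, and again $\sigma=0$. This proves (ii).

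By Lemma \ref{lem:apriori}, $(m_n)$ is bounded in $L^2(0,t_2)$. So the subsequence in Proposition \ref{prop:osc} has a further subsequence to which Proposition \ref{prop:limit} applies with $t_*=t_2$. On $I$ the measure $\mu$ has density $\sigma^2((t-t_0)/h)$, and (iii) follows from \eqref{eq:osc}.
\end{proof}

\begin{cor}\label{cor:char}
Let $F$ satisfy (F1) and (F2), and fix $T$ and $a$. The following are equivalent.
\begin{itemize}
\item[(a)] $F$ is convex.
\item[(b)] For every $z\in\cL^2$ there is a minimizing sequence $(u_n)$ such that $\cS u_n$ converges almost everywhere on $\Omega\times[0,T]$.
\item[(c)] For every bounded $z\in\cL^2$ there is a minimizing sequence $(u_n)$ such that $\cS u_n(t)$ converges in distribution for almost every $t$.
\end{itemize}
\end{cor}
\begin{proof}
By Proposition \ref{prop:convex}, (a) implies (b). By Fubini's theorem, (b) implies (c). By Theorem \ref{thm:main}(ii), (c) implies (a).
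\end{proof}

We can also say which part of the penalization method of \cite[Section 5]{AD} survives without convexity. Let $\Psi$ be a Young function as in that paper, for instance $\Psi(x)=x^q$ with $q>1$. For $\lambda>0$ set $J_\lambda[u]=J[u]+\lambda\int_0^T\Psi(|u|)dt$.

\begin{cor}\label{cor:pen}
Let $F$ satisfy (F1) and (F2) and let $z\in\cL^2$. Each $J_\lambda$ has a minimizer $u_\lambda\in L^1(0,T)$, and $J[u_\lambda]\to\inf J$ as $\lambda\to0$. If $F$ is non-convex and $z$ is the drift of Theorem \ref{thm:main}, there is no sequence $\lambda_n\to0$ such that $\cS u_{\lambda_n}(t)$ converges in distribution for almost every $t$. In particular, no such sequence converges in distribution in $C([0,T])$.
\end{cor}
\begin{proof}
If $u_n\rightharpoonup u$ in $L^1(0,T)$, then $\cS u_n\to\cS u$ pointwise, because $\Phi$ is continuous. By Fatou's lemma, $J$ is sequentially weakly lower semicontinuous. The argument of \cite{AD} now applies. The penalty is weakly lower semicontinuous, and its sublevel sets are weakly sequentially compact by the de la Vall\'ee-Poussin and Dunford--Pettis theorems, so $u_\lambda$ exists. For bounded $u$ we have $J[u_\lambda]\le J_\lambda[u]\to J[u]$. The corresponding functions $m_u$ are dense in $L^2(0,T)$, whence $J[u_\lambda]\to\inf J$. The rest is Theorem \ref{thm:main}(ii).
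\end{proof}

For costs of sublinear growth, the new noise can account for almost all the variance of the approximating process.

\begin{thm}\label{thm:corr}
Let $F$ satisfy (F1) and (F2), and suppose that $F(y)/y\to0$ as $y\to\infty$. For every $\eta>0$, the drift in Theorem \ref{thm:main} can be chosen so that
\[
\limsup_{n\to\infty}\big|\operatorname{Corr}(\cS u_n(t),\Xi)\big|\le\eta
\]
for every minimizing sequence $(u_n)$, every $t\in[t_1,t_2]$ and every non-constant $\Xi\in L^2(\Omega)$.
\end{thm}
\begin{proof}
Such an $F$ is not convex. We first show that $y_0=1$ is admissible in Section \ref{sec:par} for small $\tau$, and that
\begin{equation}\label{eq:wide}
(1-y_-)(y_+-1)\to\infty\quad\text{as }\tau\to0.
\end{equation}
For $x\ge1$ we have $H_0^{**}(1)\le H_0(x)/x\le F(x)/x+d_0x$. Since $d_0\to0$, it follows that $H_0^{**}(1)\to0$, whereas $H_0(1)\ge F(1)>0$. So $y_0=1$ is admissible, and $y_-\ge0$ because $H_0^{**}(0)=H_0(0)$. Moreover,
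\[
H_0^{**}(1)=(1-\lambda)H_0(y_-)+\lambda H_0(y_+)\ge\max\{F(y_-),\lambda F(1)\},\qquad \lambda=\frac{1-y_-}{y_+-y_-}.
\]
Thus $y_-\to0$ and $\lambda\to0$, which proves \eqref{eq:wide}. We fix $\tau$ so that $\eta^2(1-y_-)(y_+-1)\ge10C_0^2$.

Next we show that nearly optimal means are negligible outside $I$. Let $m\in\cM$ and $\zeta=\int_0^1f\,dw$. Expand $V$ to second order at $0$, using Lemma \ref{lem:V} and \eqref{eq:numom}. The variable $\nu(0)$ is centred and independent of $w$. Also $\E[\zeta]=\E[p_2\zeta]=\E[\sin Z_0]=0$, by the symmetry $w\mapsto-w$. We obtain
\begin{align*}
\cI[f]={}&V_0(0)+\E[p_2]V_2(0)+\frac{\gamma_0}2\E[\nu(0)^2]\\
&+\left\{\int_0^1F(f)ds+bd_1\E[\zeta\sin Z_0]+\frac12\E\big[(d_0+p_2d_2)\zeta^2\big]\right\}+O(\delta^2).
\end{align*}
Here $V_0(0)=\cE[m^+]/h$, and $\E[p_2]|V_2(0)|\le\frac12V_0(0)$ by Lemma \ref{lem:Fi}. The same expansion holds for $m\one_I\in\cM$, with the same expression in braces and with the first three terms equal to zero. Hence, by \eqref{eq:I},
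\[
\Delta[m]\ge\frac{\cJ[m]-\cJ[m\one_I]}h\ge\frac{\cE[m^+]}{2h}+\frac{\gamma_0}2\E[\nu(0)^2]-C\delta^2.
\]
If $\Delta[m]\le\delta^2$, then \eqref{eq:var} and \eqref{eq:coerc} give
\begin{equation}\label{eq:outer}
\int_{[0,t_2]\setminus I}m^2dt\le Ch\delta^2.
\end{equation}

Now let $m_n=m_{u_n}$. Pass to a subsequence that realizes the upper limit, satisfies the conclusion of Proposition \ref{prop:osc} and converges weakly in $L^2(0,t_2)$ to some $\overline m$. By \eqref{eq:osc} and \eqref{eq:outer}, for small $\delta$,
\[
\int_0^{t_2}\overline m^2dt\le h(1+C\delta)\le2h,\qquad \liminf_n\int_Im_n^2dt\ge\frac h5(1-y_-)(y_+-1).
\]
The map $m\mapsto N_m(t)$ is linear and bounded, so $N_{m_n}(t)\rightharpoonup N_{\overline m}(t)$ in $L^2(\Omega)$. By the Cauchy--Schwarz inequality and \eqref{eq:var},
\[
\limsup_n\operatorname{Corr}(\cS u_n(t),\Xi)^2\le\frac{\E[N_{\overline m}(t)^2]}{\liminf_n\E[N_{m_n}(t)^2]}\le\frac{10C_0^2}{(1-y_-)(y_+-1)}\le\eta^2.\qedhere
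\]
\end{proof}

\begin{rmk}
The drift \eqref{eq:drift} depends on $W$, and we do not know whether Theorem \ref{thm:main} holds with a drift independent of $W$. Note also that Theorem \ref{thm:corr} concerns the relative size of the new noise. In absolute terms, the variance of the approximating processes on $[t_1,t_2]$ is of the small order $h$.
\end{rmk}

\section{Examples}\label{sec:ex}

\subsection{Smoothed power costs}
For $0<\alpha\le2$, the cost $F(\xi)=(1+\xi^2)^{\alpha/2}-1$ satisfies (\emph{F1}) and (\emph{F2}), and
\[
F''(\xi)=\alpha(1+\xi^2)^{\alpha/2-2}\big(1+(\alpha-1)\xi^2\big).
\]
So $\alpha=1$ is a sharp threshold. For $\alpha\ge1$ the approximating processes converge in measure, for every $z\in\cL^2$ and every minimizing sequence. For $\alpha<1$, Theorems \ref{thm:main} and \ref{thm:corr} apply.

\subsection{Robust costs}
Both theorems apply to the Cauchy cost $\log(1+\xi^2)$, the Welsch cost $1-e^{-\xi^2}$ and the Geman--McClure cost $\xi^2/(1+\xi^2)$. By Remark \ref{rmk:add}, with additive noise each of these costs always admits a minimizing sequence whose processes converge.

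\subsection{A cost with quadratic growth}
The cost $F(\xi)=\xi^2+10(1-e^{-\xi^2})$ is strictly increasing in $|\xi|$ and lies between $\xi^2$ and $11\xi^2$. Since $F''(1)=2-20/e<0$, Theorem \ref{thm:main} applies. Here $\cJ$ is coercive on $L^2(0,T)$, so the second Brownian motion is not caused by a lack of growth.

\appendix

\section{The operator $\cK$}

The proof of part (iii) below is the $L^1$ accretivity argument of \cite{BS}.

\begin{lem}\label{lem:K}
The operator $\cK$ has the following properties.
\begin{itemize}
\item[(i)] It is compact on $L^2(0,1)$ and is an isomorphism from $L^2(0,1)$ onto $H^1(0,1)$.
\item[(ii)] Let $\alpha_j$ and $\omega$ be measurable functions on $[0,1]$ with $\sum_j\alpha_j^2\le1$ and $\|\omega\|_{W^{1,\infty}}\le1$. Then the $H^1(0,1)$ norm of
\[
s\mapsto\sum_{j\ge0}\frac{e_j(s)}{j+1}\int_s^1\big(\alpha_j(r)+e_j(r)\omega(r)\big)dr
\]
is bounded by an absolute constant.
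\item[(iii)] If $g,\psi\in L^2(0,1)$ and $g\cdot\cK(g+\psi)\le0$ almost everywhere, then $\|g\|_{L^1}\le\|\psi\|_{L^1}$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The eigenvalues tend to zero, and the $e_j$ form an orthogonal basis of $H^1(0,1)$ with $\|e_j\|^2_{H^1}=1+\pi^2j^2$.

(ii) We begin with an observation. Suppose that $\|G(r,\cdot)\|_{H^1}\le C$ for almost every $r$. By Fubini's theorem, the function $s\mapsto\int_s^1G(r,s)dr$ has derivative
\[
-G(s,s)+\int_s^1\partial_sG(r,s)dr.
\]
So its $H^1$ norm is bounded, by the embedding $H^1\subset L^\infty$ and Minkowski's inequality. Taking $G(r,\cdot)=\cK\sum_j\alpha_j(r)e_j$ settles the part containing the $\alpha_j$.

The kernel of $\cK$ is $k'(r-s)+k'(r+s)$, where $k(0)=0$ and
\[
k'(x)=\frac12+\sum_{j\ge1}\frac{\cos(\pi jx)}{j+1}\in L^2_{\rm loc}(\R).
\]
After an integration by parts, the part containing $\omega$ becomes
\[
[k(1-s)+k(1+s)]\omega(1)-k(2s)\omega(s)-\int_s^1[k(r-s)+k(r+s)]\omega'(r)dr.
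\]
Since $k\in H^1_{\rm loc}(\R)$, the first two terms are bounded in $H^1$. So is the third, by the observation.

(iii) Let $S=\cK(g+\psi)$. Define $\phi=\sgn S$ where $S\ne0$, and $\phi=-\sgn g$ elsewhere. Then $|\phi|\le1$, $\phi S=|S|$ and $\phi g=-|g|$. For $0<\lambda<1$ define $\mathcal P_\lambda$ by $\mathcal P_\lambda e_j=\lambda^{j+1}e_j$. Its kernel is
\[
\frac\lambda2\big[\Pi_\lambda(\pi(r-s))+\Pi_\lambda(\pi(r+s))\big],
\]
where $\Pi_\lambda(x)=1+2\sum_{j\ge1}\lambda^j\cos(jx)>0$ is the Poisson kernel. This kernel is positive and symmetric, and $\mathcal P_\lambda1=\lambda$. So $\mathcal P_\lambda$ is a contraction of $L^1(0,1)$, and
\[
\langle\phi,S-\mathcal P_\lambda S\rangle\ge\|S\|_{L^1}-\|\mathcal P_\lambda S\|_{L^1}\ge0.
\]
As $\lambda\uparrow1$, $(1-\lambda^{j+1})/(1-\lambda)$ increases to $j+1$. Hence $(S-\mathcal P_\lambda S)/(1-\lambda)\to g+\psi$ in $L^2(0,1)$. Therefore $0\le\langle\phi,g+\psi\rangle\le-\|g\|_{L^1}+\|\psi\|_{L^1}$.
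\end{proof}

\section{The second Brownian motion: proof of Proposition \ref{prop:limit}}\label{app:limit}

\begin{proof}
Let $k_n=m_n-\overline m$, so that $N_{m_n}=N_{\overline m}+N_{k_n}$. Take a partition $0=r_0<r_1<\dots<r_L=\max_is_i$ that contains the $s_i$ and such that $r_1,\dots,r_L$ are not atoms of $\mu$. Let $E_1=[0,r_1]$ and $E_i=(r_{i-1},r_i]$ for $i\ge2$.

The centred Gaussian vector $G_n=\big(\int_{E_i}k_n\,dW\big)_{i\le L}$ has independent components, whose variances tend to $\mu(E_i)$. Its covariance with each $W(t)$ tends to zero, because $k_n\rightharpoonup0$. So $G_n$ converges in distribution, jointly with any finitely many values of $W$, to the vector $G$ of the increments of $M$ over the $E_i$. Bounded continuous functions of finitely many values of $W$ are dense in $L^1(\sigma(W))$, and $G_n$ is $\sigma(W)$-measurable. It follows that
\[
\E[\Xi\,g(G_n)]\to\E[\Xi]\,\E[g(G)]
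\]
for every $\Xi\in L^1(\Omega)$ and every bounded continuous $g$. Thus $G_n\to G$ stably.

Consider now formula \eqref{eq:Nexpl} for $N_{k_n}(s_i)$. The Lebesgue integral tends to zero almost surely, since $1/\Phi(0,\cdot)$ is continuous and $k_n\rightharpoonup0$. In the It\^o integral, replace $1/\Phi(0,s)$ by $1/\Phi(0,r_{j-1})$ on each $E_j$. The resulting sums converge stably to the corresponding sums for $M$. The replacement changes the It\^o integral, in $L^2(\Omega)$, by at most
\[
\sup_n\|k_n\|_{L^2}\cdot\max_j\sup_{s\in E_j}\big\|\Phi(0,s)^{-1}-\Phi(0,r_{j-1})^{-1}\big\|_2.
\]
The same bound holds for the integral with respect to $M$, and it tends to zero with the mesh of the partition. Since $\Phi(0,t)/\Phi(0,s)=\Phi(s,t)$, the claim follows.
\end{proof}

\end{document}
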